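# Near-Optimal Sample Complexity and an Efficient Algorithm for Learning Mixtures of Random Rankings from Single Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn a mixture of $K$ rankings of $n$ items when each respondent answers only one pairwise comparison. For uniformly random rankings, the signature condition of Farias, Jagabathula and Shah covers logarithmically many rankings and requires noise-free marginals. We determine the statistical limits of the noisy problem up to logarithmic factors. For mixing weights of comparable size, about $n$ rankings, and no more, can be learned from polynomially many answers, and about $nK^2$ answers are necessary and sufficient. A polynomial-time algorithm attains this sample size for $K$ up to about $n^{2/3}$, even when all weights are equal. With random weights and more samples it reaches about $n^{7/9}$. The algorithm represents each ranking by a family of harmonics and separates the families by random projections.

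## I. Introduction

A mixture of rankings describes a population made of several types, each with its own order of preference. Such mixtures are basic models of consumer choice, voting and preference feedback. This paper asks when the types can be learned from anonymous comparisons, where no two answers are known to come from the same person.

We consider $n$ items and $K$ independent, uniformly random rankings $\sigma_1,\dots,\sigma_K$, as in [1], [2]. Here $\sigma_k(i)$ is the position of item $i$ in ranking $k$. The unknown weights do not depend on the rankings and satisfy
$$\frac1{\kappa K}\le w_k\le\frac{\kappa}{K},\qquad \sum_k w_k\le1,$$
where $K$ and $\kappa\ge1$ are given. Each of $N$ independent respondents receives a uniformly random pair of items $i,j$ and returns an answer in $\{\pm1\}$ with mean
$$Y_{ij}=\sum_{k=1}^K w_k\,\mathrm{sign}\big(\sigma_k(j)-\sigma_k(i)\big).$$
Allowing $\sum_kw_k<1$ covers respondents who guess or who flip their answers at random. An estimator achieves **$\epsilon$-recovery** if, after relabeling, each estimate $\hat\sigma_k$ disagrees with $\sigma_k$ on at most an $\epsilon$ fraction of the pairs.

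The difficulty is that the data depend on the mixture only through the single matrix $Y$. There are no co-occurrence statistics, and respondents cannot be clustered. Worst-case recovery is impossible, since a ranking mixed equally with its reverse gives $Y=0$.

The approach of [1] assumes a **signature** for each ranking: a pair that it orders differently from all the other rankings. A given random ranking has a signature with probability at most $n^22^{-K}$, so this approach stops at $K=O(\log n)$. It also needs exact marginals and weights without small integer relations. This leaves open how many rankings can be learned from sampled comparisons, and at what cost.

**Theorem 1.** *Let $0<\epsilon<1$ and $\Lambda=(\kappa/\epsilon)\log n$. There is an absolute constant $C$ such that the following hold for all sufficiently large $n$.*

1. *If $K\le n/\Lambda^C$ and $N\ge\Lambda^CnK^2$, then an estimator achieves $\epsilon$-recovery, and finds every weight to relative error $\epsilon$, with probability at least $1-1/n$.*
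2. *If also $K\le n^{2/3}/\Lambda^C$, this can be done in **polynomial time**.*
3. *If the weights are normalized independent uniform draws from a fixed interval $[a_1,a_2]$ with $0<a_1<a_2$, it can be done in polynomial time whenever $K\le n^{7/9}/\Lambda^C$ and $N\ge n^3$.*
4. *Conversely, for $K\le e^{n/2}$, achieving $\frac1{100}$-recovery with probability $\frac12$ requires $N\ge nK^2/(5\kappa)$ and $K\le5n\log(N+1)$.*

The main idea is to treat items, rather than respondents, as the independent samples. The comparisons between one item and a fixed reference set form a sum of $K$ independent contributions, one from each ranking. Moments across items can therefore replace the missing moments across answers.

Section II reviews earlier work. Section III gives the necessary conditions and the ideal geometry, and Sec. IV treats finite samples. Section V assembles the algorithm. The appendices contain all proofs.

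## II. Related Work

The closest work is that of Farias, Jagabathula and Shah [1]. It recovers $o(\log n)$ random rankings exactly from noise-free comparison marginals. Jagabathula and Shah [2] recover about $n\log n$ rankings from a different input, the exact item-position marginals. The follow-up [3] addresses noise in those marginals. It finds a sparse model that fits the data, in time exponential in $K\log n$, without guaranteeing recovery of the true rankings.

Most other guarantees use several comparisons from each respondent. Mao and Wu [4] show that groups of $\lfloor\log_2K\rfloor+1$ comparisons are necessary and sufficient for worst-case identifiability. The algorithm of [5] needs two comparisons per respondent together with a signature-type condition. The methods of [6], [7] need more comparisons, and [8] observes whole noisy rankings.

With one comparison per respondent, [9] proves generic identifiability for two Bradley–Terry components, and [10] gives minimax rates for one noisy ranking. We know of no earlier guarantee for polynomially many rankings from polynomially many such answers.

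We use several known techniques. Complex eigenvectors have been used to estimate a single ranking [11], [12]. Additivity of cumulants and constant-modulus criteria are standard in source separation [13], [14]. Contracting two copies of a third-order tensor to handle noise at the $3/2$-power scale appears in [15], [16]. Our iteration is a matrix form of the noisy power method [17]. Collecting all extreme points as maximizers of repeated isotropic random projections is the technique of [18].

## III. Necessary Conditions and the Ideal Geometry

**Notation:** We write $\iota=\sqrt{-1}$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. The letter $C$ denotes absolute constants, and $x\lesssim y$ means $x\le\Lambda^Cy$. "With high probability" means with probability $1-O(n^{-2})$.

### A. Necessary Conditions

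One answer carries information of order at most $1/K$, while $K$ rankings take order $nK$ bits to describe even coarsely.

**Lemma 1.** *Part 4 of Theorem 1 holds for $n\ge100$, even if the weights are known.*

### B. Geometric Structure

**Rankings are Families of Harmonics:** Generate $\sigma_k$ by sorting independent uniform scores $\theta_{ik}\in[0,1]$, and put $z_{ik}=e^{2\pi\iota\theta_{ik}}$. For $|t|<1$,
$$\mathrm{sign}(t)=2t+\psi(t),\qquad \psi(t)=\sum_{m\ne0}\frac{e^{2\pi\iota mt}}{\pi\iota m}.$$
With $\lambda_{k,m}=Kw_k/m$, this gives
$$\frac{\pi K}{\iota}Y_{ij}=\sum_k\sum_{m\neq0}\lambda_{k,m}\,z_{ik}^m\,\bar z_{jk}^m+\frac{2\pi K}{\iota}\sum_kw_k(\theta_{jk}-\theta_{ik}).\tag{1}$$
Centering the rows and columns removes the last term. The vectors $(z_{ik}^m)_i$ are then approximate eigenvectors. Nearby eigenvalues mix them, however, and with equal weights the leading eigenspace reveals only their span.

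**Pure Harmonics are Extreme Directions:** Among normalized combinations of harmonics from different rankings, only a single harmonic maximizes the expected modulus.

**Lemma 2.** *Let $\zeta_1,\dots,\zeta_K$ be independent and uniform on the unit circle, and let $c\in\mathbb C^K$ with $\|c\|\le1$. If $\mathbb E|\sum_kc_k\zeta_k|\ge1-\delta$, then $\|c-u\mathbf 1_k\|\le C\delta^{1/4}$ for some coordinate vector $\mathbf 1_k$ and some $|u|=1$.*

A first harmonic known up to the phase $u$ determines only a cyclic order. We must also find where to cut the circle.

## IV. Geometry with Finite Samples: Item Features, Random Projections, and the Cut

### A. Item Feature Representation

Keep the first $N'\sim\mathrm{Poisson}(N/2)$ answers. The event $N'>N$ has probability $e^{-\Omega(N)}$. Assign each kept answer at random to one of four batches $\nu=0,1,2,3$. The counts for all pairs and batches are then independent Poisson variables with mean $\mu=N/(4n(n-1))$.

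Let $\hat Y^{(\nu)}$ be the antisymmetric matrix of summed answers in batch $\nu$, divided by $\mu$. Given the scores, its off-diagonal entries have mean $Y_{ij}$ and variance $1/\mu$.

Choose disjoint sets $R,S,T,U$ of $p=\lfloor n/4\rfloor$ items each. The set $R$ is the reference set. Define
$$r_i^{(\nu)}=\frac{\pi K}{\iota\sqrt p}\big(\hat Y^{(\nu)}_{ij}\big)_{j\in R},\qquad H=\frac1{\sqrt p}\,J\,\big[r_i^{(0)}\big]_{i\in R}\,J,$$
where $J$ projects orthogonally to the all-ones vector $\mathbf 1$. The matrix $H$ is Hermitian.

**Spectral Windows:** Fix a width $\omega\le1/(30\kappa^2)$ and a smooth function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For $\tau\in[1/(2\kappa),\kappa]$, put
$$\varphi_\tau(\lambda)=\varphi\Big(\frac{\lambda/\tau-1}{\omega}\Big),\qquad h_\tau(\lambda)=\frac{\varphi_\tau(\lambda)}{\lambda}.$$
Let $D$ be the maximum over $\tau$ of the number of pairs $(k,m)$ with $|\lambda_{k,m}/\tau-1|\le3\omega$. Such pairs have $1\le m\le m_0:=\lfloor4\kappa^2\rfloor$. Since
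$$\frac{1+3\omega}{1-3\omega}\le1+7\omega<1+\frac1{m_0},$$
each ranking contributes at most one pair. Hence $D\le K$.

Below, $C_*$ is a sufficiently large absolute constant. The exponents hidden in $\lesssim$ do not depend on it.

**Condition 1 (Resolution).** $\eta:=\eta_0/\omega\le\Lambda^{-C_*}$, where $\eta_0=\sqrt{K/n}+\sqrt{nK^2/N}$.

**Condition 2 (Window Size).** $\gamma:=\sqrt{D/n}+D^{3/2}/n\le\Lambda^{-C_*}$.

We assume Condition 1 from now on. Condition 2 is needed only for polynomial running time.

Let $\Pi_\tau$ be the spectral projector of $H$ for $|\lambda/\tau-1|\le2\omega$. Let $Q_\tau$ solve the semidefinite program
$$\min_Q\|Q-h_\tau(H)\|\quad\text{s.t.}\quad Q=\Pi_\tau Q,\quad Q\mathbf 1=0,\quad\text{all columns have norm}\le16\kappa\sqrt{K/p}.\tag{2}$$
The column constraint limits the influence of any one answer.

We use the centers $\tau=(1+\omega)^j/\kappa\le\kappa$ for $j=0,1,\dots$. For each center, the features of an item $i\notin R$ are
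$$x_i^{(\nu)}=Q_\tau r_i^{(\nu)},\qquad y_i^{(\nu)}=Q_{\tau/2}\,r_i^{(\nu)}.$$
In a given window, let $m_k$ be the unique $m$ with $\varphi_\tau(\lambda_{k,m})>0$, or $m_k=1$ if there is none. Put $\varphi_k=\varphi_\tau(\lambda_{k,m_k})$.

**Lemma 3 (Additive Features).** *With high probability over the scores and answers within $R$, the following holds for every center and its half. We have $\mathrm{rank}\,\Pi_\tau\le D$. Given those scores and answers, the items outside $R$ are i.i.d., and*
$$x_i^{(\nu)}-\mathbb Ex_i^{(\nu)}=\sum_kA_k(\theta_{ik})+\xi_i^{(\nu)}.$$
*Each $A_k$ takes values in the range of $\Pi_\tau$ and has integral zero. For some orthonormal vectors $e_1,\dots,e_K$,*
$$\sup_{t\in[0,1]^K}\Big\|\big[A_k(t_k)-\varphi_ke^{2\pi\iota m_kt_k}e_k\big]_{k\le K}\Big\|\lesssim\eta.\tag{3}$$
*Given the scores of $i$, the noises $\xi_i^{(\nu)}$ are independent and centered, with $\|v^*\xi_i^{(\nu)}\|_q\lesssim q\eta$ for all unit $v$ and $q\ge2$.*

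We henceforth condition on these reference data.

### B. Recognizing Pure Harmonics

For a window and a unit vector $v$, put
$$g_i(v)=v^*\big(x_i^{(1)}-\mathrm{avg}_{j\in T}\,x_j^{(1)}\big),\qquad c(v)=(\varphi_k\,v^*e_k)_{k\le K}.$$
We say that $v$ **passes** if $\mathrm{avg}_{i\in T}|g_i(v)|\ge1-\rho$, where $\rho=\Lambda^{-8}$.

**Lemma 4.** *With high probability, for all windows and all unit vectors $v$:*

1. *If $\varphi_k=1$ and $v$ is within $\rho/4$ of a unimodular multiple of $e_k$, then $v$ passes.*
2. *If $v$ passes, there are $k$ and $|u|=1$ with $\|c(v)-u\mathbf 1_k\|\le C\Lambda^{-2}$. Moreover, $\mathrm{avg}_i|g_i(v)-uz_{ik}^{m_k}|^2\le C\Lambda^{-4}$, both over $T$ and over all items outside $R$.*

In the second case we say that $v$ has type $(k,m_k)$ and phase $u$.

### C. Finding Pure Harmonics via Random Projections

The identity $z\cdot z\cdot\overline{z^2}=1$ links the windows at $\tau$ and $\tau/2$. From seven items of $S$, numbered $1,\dots,7$, form
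$$a=x_1^{(1)}-x_2^{(1)},\qquad B=\overline{(x_1^{(2)}-x_3^{(2)})}\otimes(y_1^{(3)}-y_4^{(3)})-\overline{(x_5^{(2)}-x_6^{(2)})}\otimes(y_5^{(3)}-y_7^{(3)}).$$
Define
$$M=\mathbb E[aB^*],\qquad \Phi(Z)=M(Z^{\top}\otimes I)M^*.$$
Up to a small error, $\Phi$ keeps only the diagonal of $Z$ in the unknown system $e_1,\dots,e_K$.

An empirical estimate of $M$ has error on the scale $D/\sqrt n$, which is too large when $D>\sqrt n$. Two independent estimates, however, apply $\Phi$ to a fixed matrix with relative error $\lesssim\gamma$. Repeating this step removes the off-diagonal part.

Let $\ell=\lceil\log_2n\rceil+2$. Divide $S$ into $2\ell$ groups, each containing $\lfloor p/(14\ell)\rfloor$ disjoint seven-tuples. Averaging $aB^*$ within groups gives independent estimates $\hat M_t,\hat M_t'$ for $t\le\ell$. Draw a matrix $G$ with i.i.d. standard complex Gaussian entries, and set
$$Z_0=\Pi_\tau G\Pi_\tau,\qquad Z_t=\hat\Phi_t(Z_{t-1}):=\hat M_t(Z_{t-1}^\top\otimes I)\hat M_t'^*.\tag{4}$$

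**Lemma 5.** *Assume Condition 2. In each window, run (4) for $\lceil60K\log n\rceil$ independent draws of $G$. With high probability, every run satisfies*
$$\Big\|Z_\ell-\sum_k\varphi_k^{6\ell}(e_k^*Ge_k)\,e_ke_k^*\Big\|\lesssim\eta+\gamma.\tag{5}$$
*Moreover, for each $k$ with $\varphi_k=1$, some run has a top left singular vector within $\rho/4$ of a unimodular multiple of $e_k$.*

### D. Locating the Cut

The cut is encoded in the win rates $b_i=(K/p)\sum_{j\in R}\hat Y^{(0)}_{ij}$. These have size about $\sqrt K$, so correlating them with $g_i(v)$ could magnify the error in $v$ by $\sqrt K$. A fourth cumulant avoids this loss. Let $\hat\Gamma(v)$ be the joint cumulant of
$$b_i,\quad v^*x_i^{(1)},\quad v^*x_i^{(2)},\quad\overline{v^*x_i^{(3)}}$$
under the empirical distribution on $U$.

**Lemma 6.** *Consider at most $K$ vectors chosen without using $U$. With high probability, each one of type $(k,1)$ and phase $u$ satisfies*
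$$|\pi\iota\,\hat\Gamma(v)-Kw_ku|\le C\kappa\Lambda^{-2}.$$

## V. Algorithm and Analysis

Write $\hat g_i(v)=g_i(v)/|g_i(v)|$, with value $1$ if $g_i(v)=0$. Each candidate is evaluated in its own window.

**Algorithm 1: RecoverRankings**

1. Visit the centers $\tau$ in decreasing order. In each window, take as candidates the singular vectors of Lemma 5.
2. Keep a candidate $v$ if it passes and if, for every previously kept $v'$ and every $1\le m\le m_0$,
$$\big|\mathrm{avg}_{i\in T}\,\hat g_i(v')^m\,\overline{\hat g_i(v)}\big|<\tfrac12.$$
3. For each kept $v$, set $\hat w=\pi|\hat\Gamma(v)|/K$. For $i\notin R$, set
$$\hat\theta_i=\frac1{2\pi}\arg\frac{\hat g_i(v)}{\iota\hat\Gamma(v)}\in[0,1).$$
4. Repeat with $R$ and $S$ exchanged, obtaining scores $\hat\theta'_i$. Match two outputs when $|\mathrm{avg}_{i\in T}\,e^{2\pi\iota(\hat\theta_i-\hat\theta_i')}|\ge\frac12$. Use the second run for the items of $R$, and sort each completed score vector.

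The **exhaustive version** instead takes as candidates a $\rho/8$-net of the unit sphere in the range of $\Pi_\tau$.

**Computational Efficiency:** There are at most $n$ windows. Each requires polynomially many operations on matrices of polynomial size. The analysis uses only a feasible solution of (2) with objective value $\lesssim\eta$, so inverse-polynomial numerical accuracy suffices. Algorithm 1 therefore runs in time $\mathrm{poly}(n,N)$. The exhaustive version costs an additional factor $\Lambda^{O(K)}$.

**Statistical Efficiency:** Parts 1–3 of Theorem 1 follow from the next result by choosing $\omega$.

**Theorem 2.** *Under Condition 1, with high probability, the exhaustive version achieves $\epsilon$-recovery and estimates all weights to relative error $\epsilon$. Under Conditions 1 and 2, so does Algorithm 1.*

## VI. Conclusion and Discussion

For random rankings with comparable weights, one comparison per respondent suffices to learn nearly as many rankings as there are items. Both this limit and the sample size $nK^2$ are tight up to logarithmic factors for fixed $\kappa$ and small fixed $\epsilon$.

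The computational question is only partly resolved. We do not know a polynomial-time algorithm between $n^{2/3}$ and $n$ rankings for general weights, or between $n^{7/9}$ and $n$ for random weights. Our recovery is approximate, although $\epsilon$ may tend to zero with $n$. We have not optimized the dependence on $\epsilon$, $\kappa$ or $\log n$.

## Appendix

### A. Concentration Tools

We use the matrix Bernstein inequality [19]. If $X_i$ are independent centered $d_1\times d_2$ matrices with $\|X_i\|\le L$, and $V$ bounds both $\|\sum\mathbb EX_iX_i^*\|$ and $\|\sum\mathbb EX_i^*X_i\|$, then
$$\Pr\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2}{2V+2Lt/3}\Big).$$
It also applies to centered compound Poisson sums, with $L$ twice the largest jump, since these are weak limits of such sums.

**Proposition 1.** *Let $X,X'$ be possibly dependent random vectors in fixed subspaces of dimensions $d_1,d_2\le n^2$. Suppose $\|v^*X\|_q\le\alpha q^2$ and $\|v^*X'\|_q\le\beta q^2$ for all unit $v$ and $q\ge2$. For $s\le n$ independent copies, with probability $1-O(n^{-20})$,*
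$$\|\mathrm{avg}\,XX'^*-\mathbb EXX'^*\|\lesssim\alpha\beta\Big(\sqrt{\frac{d_1+d_2}s}+\frac{\sqrt{d_1d_2}}s\Big).$$

*Proof.* Summing squared coordinates gives $\big\|\|X\|\big\|_q\le\alpha q^2\sqrt{d_1}$, and similarly for $X'$. Take $q=100\log n$, and replace $XX'^*$ by zero when either norm exceeds $e$ times its bound. With probability $1-2n^{-99}$ no sample changes. The expectation changes by at most $C\alpha\beta\sqrt{d_1d_2}\,n^{-50}$.

By Cauchy–Schwarz, both second-moment matrices of $XX'^*$ have norm at most $C\alpha^2\beta^2(d_1+d_2)$. Apply matrix Bernstein. ∎

Each concentration bound below is used at failure probability $O(n^{-20})$, for $O(n^{15})$ events in total. We leave these union bounds implicit.

### B. Proof of Lemma 1

An item's displacement is at most the number of discordant pairs containing it. Two rankings that disagree on at most a $1/100$ fraction of pairs therefore have $\ell_1$ distance at most $n^2/100$. For $n\ge100$, the number of integer vectors of that norm or less is at most
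$$2^n\binom{\lfloor n^2/100\rfloor+n}{n}\le(2en/50)^n\le e^{-n}n!.$$
Any fixed output thus succeeds with prior probability at most $K!\,e^{-nK}\le e^{-nK/2}$. By Fano's inequality, the mutual information $I$ between the rankings and the data must satisfy
$$I\ge nK/4-\log2\ge nK/5.$$

The divergence of one answer from a fair coin is at most $Y_{ij}^2$. Hence
$$I\le N\,\mathbb EY_{ij}^2=N\sum_kw_k^2\le N\kappa/K.$$
Also, the table of win counts is a sufficient statistic and takes at most $(N+1)^{n^2}$ values, so $I\le n^2\log(N+1)$. Both claims follow. ∎

### C. Proof of Lemma 2

Let $X=\sum_kc_k\zeta_k$. Since $\mathbb E|X|^2=\|c\|^2\le1$, we have $\|c\|\ge1-\delta$ and $\mathbb E(|X|-1)^2\le2\delta$. The sixth moment of $X$ is bounded by Hoeffding's inequality, so Cauchy–Schwarz gives $\mathbb E(|X|^2-1)^2\le C\sqrt\delta$.

Direct expansion gives $\mathrm{Var}(|X|^2)=\|c\|^4-\sum_k|c_k|^4$. Therefore
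$$\max_k|c_k|^2\ge\sum_k|c_k|^4\ge1-C\sqrt\delta.$$
For a maximizing $k$ and the phase $u$ of $c_k$, we obtain $\|c-u\mathbf 1_k\|^2\le2-2|c_k|\le C\sqrt\delta$. ∎

### D. Proof of Lemma 3

*Near-orthogonality.* Put $F_m=(\bar z_{jk}^m/\sqrt p)_{j\in R,\,k\le K}$ and $\Delta_m=\mathrm{diag}(\lambda_{k,m})_k$. Sums over $m$ in this proof range over $0<|m|\le n^7$, so $\sum_m\|\Delta_m\|\lesssim1$. Proposition 1 gives
$$\|F_m^*F_{m'}-\delta_{mm'}I\|\lesssim\eta_0,\qquad\|F_m-JF_m\|\lesssim\eta_0.\tag{6}$$
By polar decomposition, $[F_1,\dots,F_{m_0}]$ is within $\lesssim\eta_0$ of a matrix with orthonormal columns $e_{k,m}$. Set $e_k=e_{k,m_k}$.

*Truncation.* With probability at least $1-n^{-2}$, the reference scores in each ranking are $n^{-5}$-separated on the circle. Truncating the series for $\psi$ at $n^7$ leaves a remainder that vanishes at $0$ and is at most
$$C\min\{1,\ n^{-7}/\mathrm{dist}(t,\mathbb Z)\}.$$
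For any $t\in[0,1]^K$, consider the matrix of remainders at the points $\theta_{jk}-t_k$. Each column has at most one entry larger than $Cn^{-2}$, so its Frobenius norm is at most $C\sqrt K$. At differences of two reference scores, every remainder is at most $Cn^{-2}$.

*The spectrum.* Before centering, the sampling noise in $H$ has matrix variance at most $CK^2/(p\mu)$ and jumps at most $CK/(p\mu)$. Both are $O(\eta_0^2)$. Matrix Bernstein, (1) and (6) give
$$\Big\|H-\sum_mF_m\Delta_mF_m^*\Big\|\lesssim\eta_0,\qquad\|HF_m-F_m\Delta_m\|\lesssim\eta_0.\tag{7}$$

Let $h(\lambda)=h_0((\lambda/\tau-1)/\omega)$, where $h_0$ is supported in $[-3,3]$ and its first three derivatives are $\lesssim1$. Then $\int|s\,\hat h(s)|\,ds\lesssim1/\omega$. Duhamel's formula gives
$$\|e^{\iota sH}F_m-F_me^{\iota s\Delta_m}\|\le|s|\,\|HF_m-F_m\Delta_m\|.$$
Fourier inversion yields the first of the bounds
$$\|h(H)F_m-F_mh(\Delta_m)\|\lesssim\eta,\qquad\Big\|h(H)-\sum_mF_mh(\Delta_m)F_m^*\Big\|\lesssim\eta.\tag{8}$$
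For the second, write $h(H)=\tilde h(H)H$ with $\tilde h(\lambda)=h(\lambda)/\lambda$. Expand $H$ by (7) and apply the first bound to $\tilde h$.

Now choose $h_0=1$ on $[-2,2]$. By (8), $h(H)$ is at distance less than $1$ from a matrix of rank at most $D$. It acts as the identity on the range of $\Pi_\tau$, so $\mathrm{rank}\,\Pi_\tau\le D$.

*The filter.* Let $Q^0=\sum_mF_mh_\tau(\Delta_m)F_m^*$. It involves at most $K$ harmonics, whose matrix has norm at most $2$. Also $|h_\tau|\le4\kappa$, and the entries of $F_m^*J$ have modulus at most $2/\sqrt p$. Hence $\Pi_\tau Q^0J$ is feasible in (2). Since $h_\tau(H)=\Pi_\tau h_\tau(H)J$, (8) implies $\|Q_\tau-h_\tau(H)\|\lesssim\eta$. Consequently
$$\|Q_\tau F_m\Delta_m-F_m\varphi_\tau(\Delta_m)\|\lesssim\eta/|m|.\tag{9}$$

*The features.* Define
$$A_k(t)=\frac{\pi Kw_k}{\iota\sqrt p}\,Q_\tau\big(\psi(\theta_{jk}-t)\big)_{j\in R},$$
which has integral zero. In the last term of (1), the part involving $\theta_{ik}$ is annihilated by $Q_\tau$, and the other part does not depend on $i$. This proves the additive form.

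Up to a truncation error $\lesssim\sqrt{K/n}$,
$$[A_k(t_k)]_k=\sum_mQ_\tau F_m\Delta_m\,\mathrm{diag}(e^{2\pi\iota mt_k})_k.$$
Summing (9) and replacing the columns of $F_m$ by $e_{k,m}$ proves (3).

Finally, given the scores, $v^*\xi_i^{(\nu)}$ is a centered compound Poisson sum. Its variance is $\lesssim K^2/(p\mu)\lesssim\eta_0^2$. By the column constraint, its jumps are $\lesssim K^{3/2}/(p\mu)\lesssim\eta_0^2$. Integrating Bernstein's inequality gives the moment bound. Different items and batches use independent answers. ∎

Since the $t_k$ in (3) can be chosen separately, every unit $v$ satisfies
$$\sum_k\sup_t\big|v^*A_k(t)-c_k(v)e^{2\pi\iota m_kt}\big|^2\lesssim\eta^2.\tag{10}$$

### E. Proof of Lemma 4

Let $x_i^0=\sum_k\varphi_kz_{ik}^{m_k}e_k$. The error $x_i^{(1)}-\mathbb Ex_i^{(1)}-x_i^0$ lies in a fixed subspace of dimension at most $2K$. By (10), Hoeffding's inequality and the noise bound, its unit marginals have $L^q$ norm $\lesssim q\eta$.

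Proposition 1 shows that its empirical second-moment matrix has norm $\lesssim\eta^2$. It also shows that the empirical mean on $T$ is within $\lesssim\sqrt{K/n}$ of $\mathbb Ex_i^{(1)}$. Thus, uniformly in $v$ and on both index sets,
$$\mathrm{avg}_i\Big|g_i(v)-\sum_kc_k(v)z_{ik}^{m_k}\Big|^2\lesssim\eta^2.\tag{11}$$

For fixed $\|c\|\le1$, the variable $|\sum_kc_kz_{ik}^{m_k}|$ is subgaussian with an absolute constant. It is $\sqrt K$-Lipschitz in $c$. A union bound over a $1/n$-net of size $(3n)^{2K}$ shows that its average on $T$ is uniformly within $C\sqrt{K\log n/n}$ of its mean. The test statistic is therefore within $\rho/4$ of $\mathbb E|\sum_kc_k(v)\zeta_k|$.

In part 1 this expectation is at least $1-\rho/4$, so $v$ passes. In part 2 it is at least $1-2\rho$, and Lemma 2 gives the bound on $c(v)$. By Proposition 1, the empirical second-moment matrix of $(z_{ik}^{m_k})_k$ has norm at most $2$. Together with (11), this gives the last claim. ∎

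### F. Proof of Lemma 5

Let $A_k'$ and $e_k'$ denote the objects of Lemma 3 for the window $\tau/2$. Let $\tilde x,\tilde y$ denote centered features. Their unit marginals, and those of $a$, have $L^q$ norm at most $Cq$.

*Moments of $B$.* We claim that $\|v^*B\|_q\le Cq^2$ for unit $v$. If $X,X'$ are independent and their unit marginals have $L^q$ norm at most $Cq$, then for any fixed matrix $W$,
$$\|X^*WX'\|_q\le Cq\,\big\|\|WX'\|\big\|_q\le Cq^2\|W\|_F.\tag{12}$$
Expand $B$ into products of centered features. Inequality (12) handles products from different items. Conditioning on the scores, it also handles products with a noise factor.

The two same-item products have equal means and opposite signs. It therefore remains to bound the centered version of
$$\sum_{k,k'}A_k(\theta_k)^*WA'_{k'}(\theta_{k'}).$$
The part with $k\ne k'$ equals four times the average, over uniformly random subsets $I\subseteq[K]$, of the sum over $k\in I$ and $k'\notin I$. Inequality (12) applies to each such sum. The diagonal terms are independent and satisfy
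$$\sum_k\sup_t|A_k(t)^*WA_k'(t)|^2\le\sup_{t\in[0,1]^K}\big\|[A_k(t_k)]_k^*\,W\,[A_k'(t_k)]_k\big\|_F^2\le C\|W\|_F^2.$$
Hoeffding's inequality proves the claim.

*The population map.* Independence and centering give
$$M=\sum_k\mathbb E\Big[A_k(\theta_k)\big(\overline{A_k(\theta_k)}\otimes A_k'(\theta_k)\big)^*\Big].$$
If $\varphi_k>0$, the window $\tau/2$ contains harmonic $2m_k$ with the same coefficient $\varphi_k$. Substituting the ideal functions from (3) therefore gives
$$M_0=\sum_k\varphi_k^3\,e_k(\bar e_k\otimes e_k')^*.$$
A matrix of columnwise tensor products is a submatrix of a Kronecker product, so its norm is at most the product of the two norms. Replacing the three factors one at a time yields $\|M-M_0\|\lesssim\eta$.

Measure linear maps on matrices by the norm induced by the operator norm. Then $\|\Phi-\Phi_0\|\lesssim\eta$, where
$$\Phi_0(Z)=\sum_k\varphi_k^6(e_k^*Ze_k)e_ke_k^*.$$
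Since $\|\Phi_0\|\le1$, for $t\le\ell$ we have
$$\|\Phi^t\|\le2,\qquad\|\Phi^t-\Phi_0^t\|\lesssim\eta.\tag{13}$$

*One empirical step.* For fixed $Z$ and fixed unit $v,v'$, we claim that with probability $1-O(n^{-20})$,
$$\|(\hat\Phi_t-\Phi)(Z)\|\lesssim\gamma\|Z\|,\qquad|v^*(\hat\Phi_t-\Phi)(Z)v'|\lesssim\frac{\gamma}{\sqrt D}\|Z\|.\tag{14}$$
With $W=Z^\top\otimes I$, the difference equals
$$(\hat M_t-M)W\hat M_t'^*+MW(\hat M_t'-M)^*.$$
Proposition 1 with dimensions $D$ and $D^2$ gives $\|\hat M_t'\|\lesssim1+D/\sqrt n$.

Condition on $\hat M_t'$. The first term is then the error of the empirical cross-moment of $a$ and $\hat M_t'W^*B$. Both vectors lie in the range of $\Pi_\tau$. Proposition 1 with dimensions $D,D$ bounds this term by
$$\lesssim\sqrt{D/n}\,(1+D/\sqrt n)\|Z\|=\gamma\|Z\|.$$
Applied to their scalar projections on $v$ and $v'$, it gives the same bound divided by $\sqrt D$. The adjoint of the second term is treated identically, with $M$ in place of $\hat M_t'$. This proves (14).

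*The iteration.* Each $Z_{t-1}$ is independent of the items used in step $t$, so (14) applies to it. The Gaussian matrix $Z_0$ has norm $\lesssim\sqrt D$. Each step increases the norm by a factor at most $1+1/\ell$, so $\|Z_t\|\lesssim\sqrt D$ throughout.

Since $\Phi(Z_0)=\Phi(G)$, for $t\ge1$ we have
$$Z_t=\Phi^t(G)+\sum_{s=1}^t\Phi^{t-s}\big((\hat\Phi_s-\Phi)(Z_{s-1})\big).$$
By (13), the functional $Z\mapsto e_k^*\Phi^{t-s}(Z)e_k$ is represented by a matrix of nuclear norm at most $2$. It is thus a combination of at most $n$ functionals $v^*Zv'$, with coefficients of total modulus at most $2$. These depend only on the reference data. The second bound in (14) shows that each summand contributes $\lesssim\gamma$ to $e_k^*Z_te_k$.

Likewise, $Z\mapsto e_k^*(\Phi^t-\Phi_0^t)(Z)e_k$ has nuclear norm, and hence Frobenius norm, $\lesssim\eta$. Its value at $G$ is therefore $\lesssim\eta$. Writing $G_k=e_k^*Ge_k$, we conclude that
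$$|e_k^*Z_te_k-\varphi_k^{6t}G_k|\lesssim\eta+\gamma\qquad(1\le t\le\ell).\tag{15}$$

All $|G_k|$ are at most $C\sqrt{\log n}$. Also
$$\|Z_t-\Phi_0(Z_{t-1})\|\lesssim(\eta+\gamma)\|Z_{t-1}\|.\tag{16}$$
For $t\ge2$, these bounds give $\|Z_t\|\le C\sqrt{\log n}+\|Z_{t-1}\|/2$. Hence $\|Z_{\ell-1}\|\lesssim1$. Combining (15) at $\ell-1$ with (16) at $\ell$ proves (5).

*Every ranking is selected.* The variables $|G_k|^2$ are independent standard exponentials. By symmetry and memorylessness, a given one exceeds all the others, and zero, by at least $1$ with probability at least $1/(eK)$. This happens in some run except with probability $n^{-20}$.

If $\varphi_k=1$, the ideal matrix in (5) then has top singular vector $e_k$ and singular gap at least $1/(C\sqrt{\log n})$. Wedin's perturbation bound puts the top singular vector of $Z_\ell$ within $\lesssim\eta+\gamma$ of $e_k$, up to phase. This is less than $\rho/4$. ∎

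### G. Proof of Lemma 6

Given the scores, $b_i$ has mean $\sum_k\beta_k(\theta_{ik})$, where
$$\beta_k(t)=\frac{Kw_k}p\sum_{j\in R}\mathrm{sign}(\theta_{jk}-t).$$
We have $|\beta_k|\le\kappa$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives $\sup_t|\beta_k(t)-Kw_k(1-2t)|\lesssim n^{-1/2}$.

The four variables defining $\hat\Gamma$ use different batches, so they are independent given the scores. Their mixed moments without repeated factors thus equal those of their conditional means. Put $\alpha_k=v^*A_k$. Additivity of cumulants gives the population value
$$\Gamma=\sum_{k'}\mathrm{Cum}(\beta_{k'},\alpha_{k'},\alpha_{k'},\bar\alpha_{k'}).$$

A fourth cumulant is multilinear and is bounded by $C$ times the product of the sup norms. Lemma 4 and (10) give
$$\sum_{k'\ne k}\|\alpha_{k'}\|_\infty^2\le C\Lambda^{-4},\qquad\sup_t|\alpha_k(t)-ue^{2\pi\iota t}|\le C\Lambda^{-2}.$$
For uniform $\theta$ and $z=e^{2\pi\iota\theta}$,
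$$\mathrm{Cum}(1-2\theta,z,z,\bar z)=\mathbb E[(1-2\theta)z]-2\,\mathbb E[(1-2\theta)z]=-\iota/\pi.$$
Hence $|\pi\iota\Gamma-Kw_ku|\le C\kappa\Lambda^{-2}$.

Both $\Gamma$ and $\hat\Gamma$ are invariant under shifts, so we may center the four variables. After dividing $b_i$ by $\sqrt K$, each has $L^q$ norm $\lesssim q$. Proposition 1 in dimension one estimates each required mixed moment to within $\lesssim n^{-1/2}$. The cumulant is a fixed polynomial in these moments and is linear in $b_i$. Thus $|\hat\Gamma-\Gamma|\lesssim\sqrt{K/n}$, which is below $\Lambda^{-2}$. ∎

### H. Proofs of Theorems 1 and 2

*Selection.* Every $k$ has a center with $|Kw_k/\tau-1|\le\omega$. In that window $m_k=1$ and $\varphi_k=1$, and some candidate is within $\rho/4$ of $e_k$ up to phase. For Algorithm 1 this is Lemma 5. For the net it follows from (3), which puts $e_k$ within $\lesssim\eta$ of the range of $\Pi_\tau$.

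By Lemma 4, that candidate passes and has type $(k,1)$. Its window precedes every window containing a higher harmonic of $k$. The first passing candidate belonging to $k$ therefore has type $(k,1)$.

For $|z|=1$ we have $|\hat g-z|\le2|g-z|$ and $|\hat g^m-z^m|\le m|\hat g-z|$. Each correlation in Step 2 is thus within $Cm_0\Lambda^{-2}=o(1)$ of the correlation of the corresponding true harmonics. For different rankings, the latter is $o(1)$ by Hoeffding's inequality. For the same ranking and the matching power, it has modulus $1$. By induction, exactly one vector is kept for each $k$, and it has type $(k,1)$.

*Accuracy.* Put $\delta=\epsilon/\log n=\kappa/\Lambda$. Since $Kw_k\ge1/\kappa$, Lemma 6 bounds the phase error and the relative weight error by $C\delta^2$. By Lemma 4, the mean circular distance between estimated and true scores is at most $C\delta^2$. The same holds in the second run, so Step 4 matches the outputs correctly.

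Fix a ranking. Call an item bad if its circular error exceeds $\delta$, or if its true score is within $\delta$ of $0$ or $1$. By Markov's inequality and DKW, an $O(\delta)$ fraction of items is bad. Two other items can be misordered only if their true scores differ by at most $2\delta$. By DKW, this holds for an $O(\delta)$ fraction of pairs. The total error is $O(\delta)\le\epsilon$, proving Theorem 2.

*Parameter choices.* For parts 1 and 2 of Theorem 1, take $\omega=1/(30\kappa^2)$ and use $D\le K$.

For part 3, take $\kappa=a_2/a_1$ and $\omega=n^{-1/9}$. The hypotheses imply $\omega\le1/(30\kappa^2)$ and $\eta\le2\Lambda^{-C/2}$. For each $m\le m_0$, membership in a window confines the unnormalized weight to an interval of length at most $7\omega a_2$.

Partition $[a_1,a_2]$ into cells of that length. A Chernoff bound gives $O(\omega K+\log n)$ weights per cell with high probability. Hence $D\lesssim\omega K+1$, and Condition 2 holds for $C$ large enough. Part 4 is Lemma 1. ∎
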